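# Decision Making with an Arbitrarily Weak Shadow Variable: Sharp Rates for Binary Outcomes under a Sign Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Shadow variable methods for one-sided feedback usually assume that the shadow variable is relevant and complete. We determine what can be guaranteed when its strength is unrestricted. We consider binary outcomes and approval probabilities bounded away from zero. We also impose a sign condition: no rule that ignores the shadow variable has positive value. For a second review of rejected applicants, this condition holds whenever the original decision maker was rational.

Suppose the assignment mechanism is one of $e^k$ known candidates, the optimal rule is one of $e^d$ known candidates, $k\le d\le n$, and the margin exponent is $\lambda\ge0$. In the worst case over such classes, the minimax regret has order
$$(k/n)^{(1+\lambda)/(4+\lambda)}+(d/n)^{(1+\lambda)/(2+\lambda)}.$$
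For fixed $k$ and $d$, the optimal value is uniformly root-$n$ estimable exactly when $\lambda>2$. The upper bounds use neither relevance nor completeness, whereas the lower bounds hold with both. At $\lambda=0$, the worst-case regret stays bounded away from zero if the learner must return a candidate rule, if the sign condition is dropped, or if the outcome has three values.

## 1 Introduction

A lender learns whether a loan is repaid only if it grants the loan. When past approvals relied on unrecorded information, approved applicants are a biased sample even after adjustment for covariates (Lakkaraju et al., 2017). A shadow variable (SV) can correct this bias. It is a covariate that is independent of approval given the outcome and the remaining covariates (d'Haultfœuille, 2010; Wang et al., 2014).

The manuscript *A Shadow Variable Approach to Causal Decision Making with One-sided Feedback* (Anonymous, n.d.; henceforth SVA) develops this idea for decision rules. It identifies their values under relevance and completeness, and estimates them efficiently under a parametric assignment model. It learns a rule by weighted classification, and states a root-$n$ limit theorem for the optimal value under a margin condition with any positive exponent.

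These guarantees concern a fixed distribution. In practice the SV may be weak, and inference about mean outcomes then deteriorates (Bücker, 2026). Decision learning need not deteriorate in the same way. Heuristically, an SV of strength $\delta$ determines the mean outcome of rejected applicants to within $1/(\delta\sqrt n)$. If those applicants are unprofitable on average, selecting among them with the SV gains at most order $\delta$. The smaller of these two quantities never exceeds $n^{-1/4}$.

We turn this tradeoff into matching upper and lower bounds. The main obstacle is that the strength of the SV may vary arbitrarily with the other covariates, so it cannot be estimated locally. Our contributions concern binary outcomes under bounded inverse propensities and a sign condition.

**First**, we prove lower bounds for learning and for estimating the optimal value, within the identifying assumptions of SVA. **Second**, we give a learner that attains the regret bound for finite classes. It needs no outcome regression and no knowledge of the strength of the SV. For Lipschitz parametric assignment models and VC classes, it attains the optimal exponent $1/4$ up to a logarithm. **Third**, we construct a rate-optimal estimator of the optimal value for finite classes of fixed size, which shows a transition at margin exponent two. **Fourth**, we show that weighted classification cannot attain the regret bound when the margin exponent is below two. We also show that neither the sign condition nor the binary outcome can be dropped.

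## 2 Preliminaries

Let $X=(U,Z)$ be the covariates, $A\in\{0,1\}$ the historical approval, and $Y=Y(1)\in\{-1,1\}$ the outcome under approval. We observe $2n$ independent copies of $O=(X,A,AY)$, where $n\ge3$. A rule is a measurable map $\pi$ from covariates to $[0,1]$. For a fixed $r\in\{0,1\}$, its value is
$$V(\pi)=\mathbb E\{(1-rA)Y\pi(X)\}=\mathbb E\{\tau(X)\pi(X)\},\qquad \tau(X)=\mathbb E\{(1-rA)Y\mid X\}.$$
With $r=0$, this is the value function of SVA. With $r=1$, it is the gain from applying $\pi$ as a second review of rejected applicants. All results hold for both choices.

The optimal rule is $\pi^*=\mathbb I\{\tau>0\}$, with value $V^*=\mathbb E\tau_+$. Write $\mathrm{Reg}(\pi)=V^*-V(\pi)$ and $\|\pi-\pi'\|=\mathbb E|\pi(X)-\pi'(X)|$. Fix $B\ge5$, $M\ge16$ and $\lambda\ge0$.

**Assumption 2.1 (exclusion and overlap).** $\mathbb P(A=1\mid X,Y)=1/\omega(U,Y)$, where $1\le\omega\le B$.

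**Assumption 2.2 (sign).** $\mathbb E\{\tau(X)\mid U\}\le0$ almost surely.

**Assumption 2.3 (margin).** $\mathbb P\{|\tau(X)|\le s\}\le(Ms)^\lambda$ for every $s>0$.

Let $\Gamma=\mathbb E[\{\mathbb E(\tau\mid U)\}_+]$ be the best value of a rule that ignores $Z$. Assumption 2.2 says that $\Gamma=0$. For $r=0$, it says that blanket approval is unprofitable at every value of $U$.

For $r=1$, it follows from rationality. If the original decision maker sees $U$ and a private signal $W$, and approves when $\mathbb E(Y\mid U,W)>0$, then
$$\mathbb E(\tau\mid U)=\mathbb E[\min\{\mathbb E(Y\mid U,W),0\}\mid U]\le0.$$

Assumption 2.3 is vacuous at $\lambda=0$. For $\lambda>0$, unlike Assumption D.1 of SVA, it also excludes an atom of $\tau$ at zero.

Let $\Omega$ be a known class of functions $\omega$ with values in $[1,B]$, and let $\Pi$ be a known class of deterministic rules. We write $\mathcal P(\Omega,\Pi)$ for the laws that satisfy Assumptions 2.1–2.3 with $\omega\in\Omega$ and $\pi^*\in\Pi$.

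We call a law *complete* if it satisfies Assumption 2.1 and the remaining identifying assumptions of SVA:

- $\omega>1$;
- $Z$ and $Y$ are dependent given $U$;
- $\mathbb E\{h(U,Y)\mid X,A=1\}=0$ implies $h(U,Y)=0$ almost surely.

Unless stated otherwise, positive constants $c,C$ depend only on $B,M,\lambda$.

## 3 Identification and Lower Bounds

Without relevance, the value of a given rule need not be identified. The optimal rule and its value nevertheless are.

**Proposition 3.1.** *Under Assumptions 2.1 and 2.2, the law of $O$ determines $\tau_+$ almost surely. It therefore determines $\pi^*$ and $V^*$.*

The next two theorems limit how quickly these objects can be learned.

**Theorem 3.2.** *For all integers $1\le k\le d\le n$, there are classes with $|\Omega|\le e^k$ and $|\Pi|\le e^d$ such that every learner $\widehat\pi$ satisfies*
$$\mathbb E\,\mathrm{Reg}(\widehat\pi)\ge c\left\{(k/n)^{\frac{1+\lambda}{4+\lambda}}+(d/n)^{\frac{1+\lambda}{2+\lambda}}\right\}$$
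*under some complete law in $\mathcal P(\Omega,\Pi)$.*

The classes may depend on $n$. For $k=d=1$ and $\lambda=0$, however, the construction has constant $U$ and binary $Z$. It stays in a fixed bounded part of the model $\operatorname{logit}\mathbb P(A=1\mid X,Y)=\eta_0+\eta_1Y$. Thus $n^{-1/4}$ is a lower bound already in the simplest logistic model of SVA.

Define
$$\epsilon_n(\lambda)=\begin{cases}n^{-(1+\lambda)/(4+\lambda)},&0\le\lambda<2,\\ \sqrt{\log n/n},&\lambda=2,\\ n^{-1/2},&\lambda>2.\end{cases}$$

**Theorem 3.3.** *For every $n$, there are classes with $|\Omega|,|\Pi|\le2$ such that every estimator $\widehat V$ satisfies*
$$\mathbb P\{|\widehat V-V^*|\ge c\,\epsilon_n(\lambda)\}\ge1/4$$
*under some complete law in $\mathcal P(\Omega,\Pi)$.*

In particular, when $\lambda\le2$, no estimator makes the root-$n$ conclusion of Theorem D.2 in SVA uniform over these problems.

## 4 Optimal Decision Learning and Evaluation

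Let $\Omega=\{\omega_1,\dots,\omega_N\}$, and define
$$\psi_i=AY\{\omega_i(U,Y)-r\},\qquad R_i=A\omega_i(U,Y)-1,\qquad \Delta_{ij}(u)=\max_{y=\pm1}|\omega_i(u,y)-\omega_j(u,y)|.$$
Then $|\psi_i|,|R_i|,\Delta_{ij}\le B$ and $|\psi_i-\psi_j|\le\Delta_{ij}$. If $\omega_\ell$ is the true mechanism, then
$$\mathbb E(\psi_\ell\mid X)=\tau(X),\qquad \mathbb E(R_\ell\mid X)=0.\tag{1}$$

Both of our procedures rest on the following inequality. It shows that a mechanism cannot report a substantial profit where a different mechanism also fits the data.

**Lemma 4.1.** *Let $\pi_i$ be a deterministic rule and let $\xi=\xi(U)\in(0,1]$. On $\{\Delta_{ij}>0\}$ there are explicit functions*
$$S_{ij}=-\nu(U)\psi_i+a(X)R_i,\qquad T_{ij}=a'(X)R_j,$$
*with $\nu\in\{0,1\}$, $|a|,|a'|\le3B/\Delta_{ij}$ and $|S_{ij}|+|T_{ij}|\le6B^2/\Delta_{ij}$, such that for every observation*
$$\pi_i\psi_i+S_{ij}+T_{ij}+\frac{\xi\Delta_{ij}^2}{36B^4}(S_{ij}^2+T_{ij}^2)\le2\xi\pi_i.\tag{2}$$

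The formulas are given in Appendix B.4. We set $S_{ij}=T_{ij}=0$ where $\Delta_{ij}=0$.

**Decision learning.** Fix $\sigma\in(0,1]$ and put $\gamma=\sigma^3/(144B^4)$.

*Step 1.* On the first half of the sample, let $\pi_i$ maximize the empirical mean of $\pi\psi_i$ over $\Pi$, separately for each $i$. Each of these is a weighted classification problem.

*Step 2.* For a probability vector $\mu$ on $\{1,\dots,N\}$, define the following functions of $U$:
$$D_{ij}=\Delta_{ij}\mathbb I\{\Delta_{ij}>\sigma\},\qquad s_i=\sum_j\mu_jD_{ij},\qquad w_{ij}=\frac{D_{ij}}{\max(\sigma,s_i)},\qquad \theta_i=\sum_j\mu_jw_{ij}=\min(1,s_i/\sigma).$$
The rule
$$q=\sum_i\mu_i(1-\theta_i)\pi_i$$
withholds approvals where the plausible mechanisms disagree. Using Lemma 4.1 with $\xi=\sigma$, give mechanism $i$ the score
$$f_i=\underbrace{(\pi_i-q)\psi_i-5\sigma|\pi_i-q|}_{g_i}+\underbrace{\sum_j\mu_j(w_{ij}S_{ij}+w_{ji}T_{ji})}_{h_i}.$$

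Start with uniform weights $\mu_1$ and pass through the second half $O_1,\dots,O_n$ of the sample. At time $t$, form $q_t$ and $f_{t,i}$ from $\mu_t$, and update
$$\mu_{t+1,i}\propto\mu_{t,i}\exp\{\gamma f_{t,i}(O_t)\}.$$
Return $\widehat\pi=n^{-1}\sum_tq_t$.

**Theorem 4.2.** *Suppose Assumption 2.1 holds and $\sup|\omega-\omega_\ell|\le\varepsilon$ for some $\ell$. Conditionally on Step 1,*
$$\mathbb E\{V(\pi_\ell)-V(\widehat\pi)\}\le\Gamma+5\sigma\,\mathbb E\|\pi_\ell-\widehat\pi\|+\frac{144B^4\log N}{n\sigma^3}+\frac{8B\varepsilon}{\sigma}.$$

**Theorem 4.3.** *(i) Let $|\Omega|\le e^k$ and $|\Pi|\le e^d$, with $1\le k,d\le n$, and take $\sigma=(k/n)^{1/(4+\lambda)}$. Under every law in $\mathcal P(\Omega,\Pi)$,*
$$\mathbb E\,\mathrm{Reg}(\widehat\pi)\le C\left\{(k/n)^{\frac{1+\lambda}{4+\lambda}}+(d/n)^{\frac{1+\lambda}{2+\lambda}}\right\}.$$

*(ii) Suppose Assumption 2.1 holds and $\omega$ belongs to a known $[1,B]$-valued family indexed by a subset of the ball of radius $K$ in $\mathbb R^p$. Suppose the family is $K$-Lipschitz in the supremum norm, and $\Pi$ is countable with VC dimension at most $d$, where $d\ge1$. Run the learner on a minimal $1/n$-net of the family, with $\sigma=\min\{1,(p\log n/n)^{1/4}\}$. Then*
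$$\mathbb EV(\widehat\pi)\ge\sup_{\pi\in\Pi}V(\pi)-\Gamma-C_{B,K}\left\{(p\log n/n)^{1/4}+(d/n)^{1/2}\right\}.$$

Part (i) matches Theorem 3.2. The slow exponent applies only to the size of the assignment model, while the rule class contributes its usual term. Part (ii) needs neither the sign condition nor the margin condition. It shows that the value attainable beyond the best rule based on $U$ alone can be collected uniformly.

**Decision evaluation.** To estimate $V^*$, keep the rules from Step 1. For each ordered pair $(i,j)$, put $I=\mathbb I\{\Delta_{ij}\le\sigma\}$. Where $\Delta_{ij}>\sigma^3$, set
$$\xi=\max\{\sigma,(\sigma^3/\Delta_{ij})^{1/2}\},\qquad v=(\sigma/\xi)^3.$$
Elsewhere, set $\xi=1$ and $v=0$. Apply Lemma 4.1 with this $\xi$, and write $\widetilde S_{ij}=2vS_{ij}$ and $\widetilde T_{ij}=2vT_{ij}$. Define
$$J_{ij}=v\pi_i\{(1+I)\psi_i-5\xi\},\qquad F_{ij}=\pi_i\psi_i+J_{ij}+\widetilde S_{ij}+\gamma\widetilde S_{ij}^2.$$
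With $\mathbb P_n$ the average over the second half of the sample, the estimator is
$$\widehat V=\max_i\min_j\mathbb P_nF_{ij}.$$

**Theorem 4.4.** *Let $|\Omega|\le e^k$ and $|\Pi|\le e^d$, with $1\le k,d\le n$, and take $\sigma^3=1/\{n\epsilon_n(\lambda)\}$. Under every law in $\mathcal P(\Omega,\Pi)$,*
$$\mathbb E|\widehat V-V^*|\le C'\epsilon_n(\lambda),$$
*where $C'$ depends only on $B,M,\lambda,k,d$.*

This matches Theorem 3.3 in its dependence on $n$, including the logarithm at $\lambda=2$. The tuning in Theorems 4.3(i) and 4.4 uses $\lambda$. After Step 1, both procedures require $O(N^2)$ operations per observation.

## 5 Counterexamples

The following examples use only complete laws. The first shows why Step 2 leaves the class $\Pi$.

**Proposition 5.1.** *For every $n$, there are classes with $|\Omega|=2$ and $|\Pi|=3$, with $\Pi$ containing the zero rule, for which the following holds. Every learner with values in the convex hull of $\Pi$ has expected regret at least $cn^{-\lambda/(2+\lambda)}$ under some complete law in $\mathcal P(\Omega,\Pi)$.*

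This applies to the weighted classifier of SVA, however its weights are estimated. Its worst-case regret is polynomially larger than the minimax regret for $\lambda<2$, and does not tend to zero for $\lambda=0$.

**Proposition 5.2.** *Let $0<\Gamma_0\le1/8$, and let $\Pi$ consist of the two constant deterministic rules. There is a class with $|\Omega|=2$ for which the following holds. For every $n$ and every learner, the supremum of the expected regret over complete laws with $\omega\in\Omega$, $\pi^*\in\Pi$ and $\Gamma\le\Gamma_0$ is at least $\Gamma_0/(1+7\Gamma_0)$.*

Thus the sign condition cannot be dropped, and the coefficient of $\Gamma$ in Theorem 4.3(ii) is optimal.

**Proposition 5.3.** *Allow $Y\in\{-1,0,1\}$, with $U$ constant and $Z$ taking five values. There is a class $\Omega$ of two linear logistic mechanisms for which the following holds. For every $n$ and every learner, the supremum of the expected regret over complete laws satisfying Assumption 2.2 with $\omega\in\Omega$ is at least $5/192$.*

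## References

Anonymous. A shadow variable approach to causal decision making with one-sided feedback. Manuscript, n.d.

M. Bücker. The price of a weak shadow variable: inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695, 2026.

A. Caplin and D. Martin. A testable theory of imperfect perception. *Economic Journal*, 125, 2015.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

H. Chen, D. Simchi-Levi, and R. Xiong. AI-generated measurements for identification and inference with missing data: a weak shadow variable approach. arXiv:2602.16061, 2026.

X. d'Haultfœuille. A new instrumental method for dealing with endogenous selection. *Journal of Econometrics*, 154, 2010.

A. Juditsky and A. Nemirovski. Near-optimal recovery of linear and N-convex functions on unions of convex sets. *Information and Inference*, 9, 2020.

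A. Juditsky, P. Rigollet, and A. B. Tsybakov. Learning by mirror averaging. *Annals of Statistics*, 36, 2008.

T. Kitagawa and A. Tetenov. Who should be treated? Empirical welfare maximization methods for treatment choice. *Econometrica*, 86, 2018.

H. Lakkaraju, J. Kleinberg, J. Leskovec, J. Ludwig, and S. Mullainathan. The selective labels problem. In *KDD*, 2017.

T. Lattimore and C. Szepesvári. Exploration by optimisation in partial monitoring. In *COLT*, 2020.

W. Li, W. Miao, and E. Tchetgen Tchetgen. Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *Journal of the Royal Statistical Society, Series B*, 85, 2023.

S. Maity, Y. Sun, and M. Banerjee. Minimax optimal approaches to the label shift problem in non-parametric settings. *Journal of Machine Learning Research*, 23, 2022.

A. Rambachan. Identifying prediction mistakes in observational data. *Quarterly Journal of Economics*, 139, 2024.

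M. J. Stensrud, J. Laurendeau, and A. L. Sarvet. Optimal regimes for algorithm-assisted human decision-making. *Biometrika*, 111, 2024.

A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32, 2004.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

S. Wang, J. Shao, and J. K. Kim. An instrumental variable approach for identification and estimation with nonignorable nonresponse. *Statistica Sinica*, 24, 2014.

## A Related Work

**Weak shadow variables.** Li et al. (2023) replace completeness by a representer equation for a given mean functional. Chen et al. (2026) drop relevance and completeness and obtain sharp bounds on means. Bücker (2026) studies inference as relevance vanishes, and credits the drifting-relevance formulation to Nakano and Hoshino. These works concern identification and inference for fixed functionals. We know of no earlier vanishing regret bound in this model that is uniform over the strength of the SV. When $U$ is constant, exclusion is label shift between approved and rejected applicants. Maity et al. (2022) obtain minimax classification rates under label shift, with separated class-conditional laws in the unlabeled-target case.

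**Policy learning and rational decision makers.** The term $(d/n)^{(1+\lambda)/(2+\lambda)}$ and the arguments for it are classical (Tsybakov, 2004; Kitagawa & Tetenov, 2018). For $r=1$, our sign condition is one of the no-improving-action-switch inequalities of Caplin & Martin (2015). Rambachan (2024) uses such inequalities to detect prediction mistakes under selective labels. Stensrud et al. (2024) study rules that use the incumbent's intended action.

**Proof techniques.** Exponential weights and averaging of iterates are standard (Cesa-Bianchi & Lugosi, 2006; Juditsky et al., 2008). Choosing the rule and the scores together to control the potential follows the idea of Lattimore & Szepesvári (2020). Our value estimator is in the tradition of estimation by pairwise comparisons (Juditsky & Nemirovski, 2020). The lower bounds use the methods of Le Cam and Assouad (Tsybakov, 2009). The new ingredients are inequality (2), the rule and scores built from it, and the hard instances.

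## B Technical Proofs

### B.1 Proof of Proposition 3.1

The observed law determines $p_y(x)=\mathbb P(A=1,Y=y\mid X=x)$. Every compatible mechanism satisfies
$$\sum_y\omega(u,y)p_y(x)=1,\qquad \tau(x)=\sum_yy\{\omega(u,y)-r\}p_y(x).$$
Consider two compatible laws. At values of $u$ where their mechanisms agree, their functions $\tau$ agree. At any other $u$, the vector $(p_{-1}(x),p_1(x))$ lies on two distinct lines, so it does not depend on $z$. There $\tau=\mathbb E(\tau\mid U)\le0$ under both laws. Hence $\tau_+$ is the same. ∎

### B.2 A family of laws

Let $U$ take finitely many values, with probabilities $Q_u$. Give stratum $u$ parameters $m_u,\delta_u\in[-1/4,1/4]$. Put $a_1=1/4$, $a_{-1}=1/8$ and $\beta=1-3r/8\in[5/8,1]$. Suppressing $u$, define for $y,z\in\{-1,1\}$
$$\mathbb P(A=1,Y=y\mid U)=a_y,\qquad \mathbb P(Y=y\mid U)=ra_y+\frac{\beta(1+my)}2,\qquad \mathbb P(Z=z\mid U,Y,A)=\frac{1+\delta zY}2.$$
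Then $\omega(u,y)=r+\beta(1+my)/(2a_y)\in[3/2,5]$, so Assumption 2.1 holds. The matrix $\{a_y(1+\delta zy)\}_{y,z}$ is nonsingular when $\delta\ne0$. The law is therefore complete when all $\delta_u\ne0$.

Direct summation gives $\mathbb E(\tau\mid U)=\beta m$, so Assumption 2.2 holds when all $m_u\le0$. It also gives
$$\mathbb E[\tau\,\mathbb I\{U=u,Z=z\}]=\frac{Q_u\beta(m_u+\delta_uz)}2,\qquad |\tau(u,z)|\ge\frac{|m_u+\delta_uz|}2,\tag{3}$$
where the inequality uses $\mathbb P(Z=z\mid U)\le5/8$.

Among the observed cells, only the rejected ones depend on $m$:
$$\mathbb P(A=0,Z=z\mid U)=\frac5{16}+\frac{\delta z}2\left(\beta m-\frac{1-r}8\right)\ge\frac14.$$
We bound the Kullback–Leibler divergence for one observation by the $\chi^2$ divergence. If only the $m_u$ change, or only the $\delta_u$ change, this yields respectively
$$\mathrm{KL}\le2\sum_uQ_u\delta_u^2(m_u-m_u')^2,\qquad \mathrm{KL}\le2\sum_uQ_u(\delta_u-\delta_u')^2.\tag{4}$$
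The second bound holds even if $Y$ is always observed, because $(1+\delta zy)/2\ge3/8$. By Pinsker's inequality, sample laws with $\mathrm{KL}\le1/2$ have total variation distance at most $1/2$.

Below, any unassigned probability goes to stratum $0$, with $(m_0,\delta_0)=(0,1/4)$. There $|\tau|\ge1/8$. Consequently:

**(M)** If the other strata have total mass at most $\delta^\lambda$ and satisfy $|\tau|\ge\delta/2$, then Assumption 2.3 holds.

Indeed, for $s<1/8$ the probability of $\{|\tau|\le s\}$ is zero when $s<\delta/2$, and is at most $(2s)^\lambda$ otherwise. For $s\ge1/8$, we have $(Ms)^\lambda\ge1$.

Unless stated otherwise, $\Omega$ and $\Pi$ consist of the mechanisms and optimal rules of the laws in each construction.

### B.3 Proofs of Theorems 3.2 and 3.3

*Proof of Theorem 3.2.* Consider laws indexed by $\{0,1\}^H$ whose neighboring sample laws have total variation distance at most $1/2$. Suppose that the contribution (3) of cell $(u,1)$ is $+g$ or $-g$ according to coordinate $u$. Then
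$$\mathrm{Reg}(\widehat\pi)\ge g\sum_{u=1}^H|\widehat\pi(u,1)-\pi^*(u,1)|.$$
For two laws differing in coordinate $u$, the expectations of the $u$th absolute difference add to at least $1/2$. Averaging over the cube, some law has expected regret at least $Hg/4$.

For the first term, let $\delta=(k/n)^{1/(4+\lambda)}/8$. Take $H=k$ strata with
$$Q_u=\delta^\lambda/k,\qquad \delta_u=\delta,\qquad m_u\in\{0,-2\delta\}.$$
Condition (M) holds by (3). By (4), neighboring sample laws have $\mathrm{KL}\le16n\delta^{4+\lambda}/k\le1/2$. Since $g=Q_u\beta\delta/2$, the expected regret is at least $\beta\delta^{1+\lambda}/8$.

For the second term, let $\delta=(d/n)^{1/(2+\lambda)}/8$. Take $H=d$ strata with
$$Q_u=\delta^\lambda/d,\qquad m_u=0,\qquad \delta_u\in\{-\delta,\delta\}.$$
Again (M) holds, and now $\mathrm{KL}\le16n\delta^{2+\lambda}/d\le1/2$. The expected regret is again at least $\beta\delta^{1+\lambda}/8$.

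The class sizes $(|\Omega|,|\Pi|)$ are $(2^k,2^k)$ and $(1,2^d)$. Use whichever construction gives the larger bound. ∎

*Proof of Theorem 3.3.* It suffices to give two admissible laws whose sample divergence is at most $1/2$ and whose optimal values differ by at least $c\epsilon_n(\lambda)$. Under one of them, any estimator errs by at least half this difference with probability at least $1/4$.

For $\lambda<2$, use the first construction above with $k=1$. The optimal values differ by $\beta\delta^{1+\lambda}/2$.

For $\lambda>2$, take one stratum with $m=0$ and $\delta\in\{1/4,\ 1/4-1/(8\sqrt n)\}$. Here $|\tau|\ge1/16$, so Assumption 2.3 holds for every $\lambda$. The sample divergence is at most $1/16$, and $V^*=\beta\delta/2$. After adjusting $c$, this pair also covers $\lambda=2$ with $n<2^{18}$.

For $\lambda=2$ and $n\ge2^{18}$, put $H=\lfloor(\log_2n)/6\rfloor-2$ and $\alpha=1/(4\sqrt{nH})$. For $u=1,\dots,H$, take $\delta_u=2^{-u-2}$ and $Q_u=\delta_u^2$. Let $m_u=0$ under the first law and $m_u=-\alpha/\delta_u^2$ under the second.

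Since $\alpha\le\delta_H^3/2$, we have $|m_u|\le\delta_u/2$. Both optimal rules therefore approve exactly when $Z=1$, and $|\tau|\ge\delta_u/4$ in stratum $u$. For $s<1/8$,
$$\mathbb P(|\tau|\le s)\le\sum_{u\ge1:\,\delta_u\le4s}\delta_u^2\le\tfrac{64}3s^2\le(Ms)^2.$$
By (4), the sample divergence is at most $4nH\alpha^2=1/4$. By (3), the optimal values differ by $\beta H\alpha/2\ge c\sqrt{\log n/n}$. ∎

### B.4 Proof of Lemma 4.1

Fix $u$ and suppress it. Let $y_0$ attain $\Delta_{ij}$, with $y_0=1$ in case of a tie. Define
$$b=\frac{y_0\{\omega_i(y_0)-r\}-\xi\omega_i(y_0)}{\omega_j(y_0)-\omega_i(y_0)},\qquad \chi(y)=y\{\omega_i(y)-r\}-\xi\omega_i(y)-b\{\omega_j(y)-\omega_i(y)\}.$$
Then $|b|\le2B/\Delta_{ij}$ and $\chi(y_0)=0$. Because $y$ takes only two values, $\chi$ does not change sign. Set
$$\nu=\mathbb I\{\chi(-y_0)>0\},\qquad a=(\pi_i-\nu)(b-\xi),\qquad a'=-(\pi_i-\nu)b.$$
Thus $(\pi_i-\nu)\chi\le0$. Using $1+R_i=A\omega_i$, we obtain
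$$\pi_i\psi_i+S_{ij}+T_{ij}=(\pi_i-\nu)\{\xi+A\chi(Y)\}\le\xi(\pi_i-\nu).$$

Since $\Delta_{ij}\le B$, we have $|a|\le3B/\Delta_{ij}$ and $|a'|\le2B/\Delta_{ij}$. Both $S_{ij}$ and $T_{ij}$ vanish when $\pi_i=\nu=0$, so
$$|S_{ij}|+|T_{ij}|\le6B^2\max(\pi_i,\nu)/\Delta_{ij}.$$
The left side of (2) is therefore at most $\xi\{\pi_i-\nu+\max(\pi_i,\nu)\}\le2\xi\pi_i$. ∎

### B.5 Proof of Theorem 4.2

We first show that, for every $\mu$ and every observation,
$$\sum_i\mu_ie^{\gamma f_i}\le1.\tag{5}$$
Put
$$L=\sum_i\mu_i|\pi_i-q|,\qquad G=\sum_{i,j}\mu_i\mu_jw_{ij}\Delta_{ij}^2(S_{ij}^2+T_{ij}^2),\qquad p_i=(1-\theta_i)\pi_i.$$
Since $\pi_i\in\{0,1\}$ and $q=\sum_i\mu_ip_i$,
$$q(1-q)\le L,\qquad \sum_i\mu_i\theta_i\pi_i=\sum_i\mu_i(\pi_i-q)\le L.\tag{6}$$

*First moment.* Decompose
$$\sum_i\mu_i(\pi_i-q)\psi_i=\sum_i\mu_i(p_i-q)\psi_i+\sum_i\mu_i\theta_i\pi_i\psi_i.$$
By antisymmetry, $\sum_{i,j}\mu_i\mu_jp_ip_j(\psi_i-\psi_j)=0$. Also $|\psi_i-\psi_j|\le\sigma+D_{ij}$. Hence
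$$\sum_i\mu_i(p_i-q)\psi_i=\sum_{i,j}\mu_i\mu_jp_i(1-p_j)(\psi_i-\psi_j)\le\sigma q(1-q)+\sum_i\mu_ip_is_i.$$
If $p_i>0$, then $s_i=\sigma\theta_i$. Thus $p_is_i\le\sigma\theta_i\pi_i$, and (6) bounds the last display by $2\sigma L$.

Exchanging indices in the terms $T_{ji}$ and applying (2) and (6) gives
$$\sum_i\mu_i(\theta_i\pi_i\psi_i+h_i)=\sum_{i,j}\mu_i\mu_jw_{ij}(\pi_i\psi_i+S_{ij}+T_{ij})\le2\sigma L-\frac{\sigma G}{36B^4}.$$
Including the penalty in $g_i$, we conclude that
$$\sum_i\mu_if_i\le-\sigma L-\frac{\sigma G}{36B^4}.\tag{7}$$

*Second moment.* We have $w_{ij}\le\Delta_{ij}/\sigma$, and $w_{ij}=0$ unless $\Delta_{ij}>\sigma$. Therefore $w_{ij}^2\le w_{ij}\Delta_{ij}^2/\sigma^2$. Jensen's inequality then gives $\sum_i\mu_ih_i^2\le2G/\sigma^2$. Since $|g_i|\le6B|\pi_i-q|$,
$$\gamma\sum_i\mu_if_i^2\le\gamma\left(72B^2L+\frac{4G}{\sigma^2}\right)\le\sigma L+\frac{\sigma G}{36B^4}.\tag{8}$$
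Moreover, $|f_i|\le6B+12B^2/\sigma\le1/\gamma$. Now (5) follows from (7), (8) and the inequality $e^x\le1+x+x^2$ for $|x|\le1$.

*Conclusion.* By (5), every normalizing constant in the update is at most one. Thus
$$1\ge\mu_{n+1,\ell}\ge N^{-1}\exp\Big\{\gamma\sum_tf_{t,\ell}(O_t)\Big\},$$
and so $\sum_tf_{t,\ell}(O_t)\le\gamma^{-1}\log N$.

Given the past, Lemma 4.1 shows that
$$f_{t,\ell}=\{\pi_\ell-q_t-\bar\nu(U)\}\psi_\ell+\bar a(X)R_\ell-5\sigma|\pi_\ell-q_t|,$$
where $0\le\bar\nu\le\theta_\ell\le1$ and $|\bar a|\le6B/\sigma$. Replacing $\omega_\ell$ by $\omega$ inside $\psi_\ell$ and $R_\ell$ changes this by at most $8B\varepsilon/\sigma$. By (1) and $V(\bar\nu)\le\Gamma$,
$$\mathbb E\{f_{t,\ell}(O_t)\mid\text{past}\}\ge V(\pi_\ell)-V(q_t)-\Gamma-5\sigma\|\pi_\ell-q_t\|-8B\varepsilon/\sigma.$$
Both $V(q)$ and $\|\pi_\ell-q\|$ are affine in the rule $q$, because $\pi_\ell$ is deterministic. Averaging over $t$ proves the theorem. ∎

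### B.6 Proof of Theorem 4.3

We use a standard maximal inequality.

**Lemma B.1.** *Let $\gamma>0$ and $\kappa\ge0$. If fixed bounded functions $H_1,\dots,H_m$ satisfy $\mathbb Ee^{-\gamma H_j}\le e^{\gamma\kappa}$, then*
$$\mathbb E\max_j(-\mathbb P_nH_j)_+\le\kappa+\frac{\log(m+1)}{n\gamma}.$$
*The hypothesis holds for $H$ in either of the following cases:*

*(a) $\gamma|H|\le1$ and $\mathbb E(\gamma H^2-H)\le\kappa$;*

*(b) $H=W+\gamma W^2$, where $\mathbb EW\ge0$ and $\gamma|W|\le1/2$. Here $\kappa=0$ suffices.*

*Proof.* By Jensen's inequality, the exponential of $n\gamma$ times the left side is at most $1+me^{n\gamma\kappa}$. Case (a) uses $e^{-x}\le1-x+x^2$ for $|x|\le1$. Case (b) uses $e^{-x-x^2}\le1-x$ for $|x|\le1/2$. ∎

*Part (i).* Let $\omega=\omega_\ell$. Every rule satisfies $\mathrm{Reg}(\pi)=\mathbb E|\tau||\pi-\pi^*|$. Splitting according to whether $|\tau|\le2s$ gives, for $s>0$,
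$$s\|\pi-\pi^*\|\le s(2Ms)^\lambda+\tfrac12\mathrm{Reg}(\pi).\tag{9}$$

For $\pi\in\Pi$, the variable $W_\pi=(\pi^*-\pi)\psi_\ell-\mathrm{Reg}(\pi)$ is centered and bounded by $2B$. Its variance is at most $B^2\|\pi-\pi^*\|$. For $0<s\le1$ and $\gamma'=s/(2B^2)$, it follows that
$$\mathbb E\exp\{-\gamma'(W_\pi+s\|\pi-\pi^*\|)\}\le1.$$
Apply Lemma B.1 on the first half of the sample. Since $\pi_\ell$ is an empirical maximizer and $\pi^*\in\Pi$,
$$\rho:=\mathbb E\,\mathrm{Reg}(\pi_\ell)\le s\,\mathbb E\|\pi_\ell-\pi^*\|+\frac{4B^2d}{ns}.$$
Using (9) with $s=(d/n)^{1/(2+\lambda)}$, we obtain
$$\rho\le C(d/n)^{(1+\lambda)/(2+\lambda)}.\tag{10}$$

Now apply Theorem 4.2 with $\Gamma=\varepsilon=0$. Use $\|\pi_\ell-\widehat\pi\|\le\|\pi_\ell-\pi^*\|+\|\widehat\pi-\pi^*\|$, and apply (9) to both terms with $s=5\sigma$. Rearranging gives
$$\mathbb E\,\mathrm{Reg}(\widehat\pi)\le3\rho+20\sigma(10M\sigma)^\lambda+\frac{288B^4k}{n\sigma^3}.$$
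The stated choice of $\sigma$ proves (i).

*Part (ii).* The net has $\log N\le C_Kp\log n$ and contains some $\omega_\ell$ within $1/n$ of $\omega$. The functions $\pi\psi_\ell$, $\pi\in\Pi$, satisfy the VC maximal inequality
$$\mathbb E\sup_{\pi\in\Pi}|\mathbb P_n(\pi\psi_\ell)-\mathbb E(\pi\psi_\ell)|\le C_0B\sqrt{d/n},$$
where $C_0$ is universal (van der Vaart & Wellner, 1996, Theorems 2.6.7 and 2.14.1). Hence
$$\sup_\Pi V-\mathbb EV(\pi_\ell)\le2C_0B\sqrt{d/n}+2/n.$$
If $\sigma<1$, apply Theorem 4.2 with $\varepsilon=1/n$ and $\|\pi_\ell-\widehat\pi\|\le1$. If $\sigma=1$, the claim holds because any two values differ by at most one. ∎

### B.7 Proof of Theorem 4.4

Let $\omega=\omega_\ell$ and condition on Step 1. Put $\Lambda=\min\{\sigma,\sigma^3/\tau^2\}$, with $\Lambda=\sigma$ where $\tau=0$. Since $|\tau|\le1$, we have $\Lambda\ge\sigma^3$.

*A pointwise comparison.* Where $\Delta_{ij}>\sigma^3$, the definitions give $\Delta_{ij}\ge\sigma^3/\xi^2=v\xi$, with equality when $I=1$. Consequently $\xi\Delta_{ij}^2\ge\sigma^3v$ and $v/\Delta_{ij}\le1/\sigma$.

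The latter bound gives $\gamma|\widetilde S_{ij}|,\gamma|\widetilde T_{ij}|\le1/2$. Multiplying (2) by $2v$ and using the former bound gives
$$2v\pi_i\psi_i+\widetilde S_{ij}+\widetilde T_{ij}+\gamma(\widetilde S_{ij}^2+\widetilde T_{ij}^2)\le4v\xi\pi_i.$$
This also holds where $v=0$. Therefore
$$F_{ij}+\widetilde T_{ij}+\gamma\widetilde T_{ij}^2\le\{1-v(1-I)\}\pi_i\psi_i-v\xi\pi_i\le I\pi_i\psi_j+\sigma^3.\tag{11}$$
For the last inequality, note that $v=1$ when $I=0$. When $I=1$, use $\psi_i-\psi_j\le\Delta_{ij}\le v\xi+\sigma^3$.

*Upper deviation.* By (11) with $j=\ell$,
$$\widehat V-V^*\le\sigma^3+\max_i\mathbb P_n(I\pi_i\psi_\ell-V^*)+\max_i\{-\mathbb P_n(\widetilde T_{i\ell}+\gamma\widetilde T_{i\ell}^2)\}.$$
The function $V^*-I\pi_i\psi_\ell$ has nonnegative mean and is bounded by $2B$. Lemma B.1(a) applies to it with $\kappa=\sigma^3$. By (1), $\mathbb E\widetilde T_{i\ell}=0$, so Lemma B.1(b) applies to the last term. Thus
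$$\mathbb E(\widehat V-V^*)_+\le2\sigma^3+\frac{Ck}{n\sigma^3}.$$

*Lower deviation.* We have $\widehat V\ge\min_j\mathbb P_nF_{\ell j}$. We split $F_{\ell j}-V^*$ into three parts.

First, Lemma B.1(a) applies to $\pi_\ell\psi_\ell-V^*$ with $\kappa=\mathrm{Reg}(\pi_\ell)+\sigma^3$.

Second, $v\nu$ is a nonnegative function of $U$. Assumption 2.2 and (1) give $\mathbb E\widetilde S_{\ell j}=-2\mathbb E(v\nu\tau)\ge0$. Hence Lemma B.1(b) applies to $\widetilde S_{\ell j}+\gamma\widetilde S_{\ell j}^2$.

Third, $|J_{\ell j}|\le7Bv\pi_\ell$, so $\gamma|J_{\ell j}|\le1$ and $\gamma J_{\ell j}^2\le\xi v\pi_\ell$. Writing $\tau_-=\max(-\tau,0)$,
$$\mathbb E(\gamma J_{\ell j}^2-J_{\ell j}\mid X)\le v\pi_\ell\{6\xi-(1+I)\tau\}\le216\Lambda+3\pi_\ell\tau_-.$$
The last inequality is immediate when $|\tau|\ge6\xi$. When $|\tau|<6\xi$, it follows from $v\xi\le\sigma^3/\xi^2\le36\Lambda$. Since $\mathbb E(\pi_\ell\tau_-)\le\mathrm{Reg}(\pi_\ell)$, Lemma B.1(a) applies with $\kappa=216\,\mathbb E\Lambda+3\,\mathrm{Reg}(\pi_\ell)$.

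*Conclusion.* Combining the two deviations and averaging over Step 1 gives
$$\mathbb E|\widehat V-V^*|\le C\left(\rho+\mathbb E\Lambda+\frac{k}{n\sigma^3}\right).$$
By Assumption 2.3,
$$\mathbb E\Lambda\le\int_0^\sigma\min\{1,(M^2\sigma^3/s)^{\lambda/2}\}\,ds\le C\begin{cases}\sigma^{1+\lambda},&\lambda<2,\\ \sigma^3\log(e/\sigma),&\lambda=2,\\ \sigma^3,&\lambda>2.\end{cases}$$
In these three cases, the chosen $\sigma^3$ equals $n^{-3/(4+\lambda)}$, $(n\log n)^{-1/2}$ and $n^{-1/2}$. Hence $\mathbb E\Lambda\le C\epsilon_n(\lambda)$. Finally, $k/(n\sigma^3)=k\epsilon_n(\lambda)$, and (10) gives $\rho\le C\sqrt{d/n}\le C\sqrt d\,\epsilon_n(\lambda)$. ∎

### B.8 Proofs of Propositions 5.1–5.3

*Proof of Proposition 5.1.* Use Appendix B.2 with $\delta=n^{-1/(2+\lambda)}/8$. Besides stratum $0$, take two strata, each of mass $\delta^\lambda/4$ and strength $\delta$. Under the two laws, let $(m_1,m_2)$ equal $(0,-1/4)$ and $(-1/4,0)$. Condition (M) holds. By (4), the sample divergence is at most $n\delta^{2+\lambda}/8\le1/2$.

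Let $\Pi$ consist of the two optimal rules and the zero rule. Under either law, the other law's optimal rule approves a cell whose contribution (3) is at most $-\beta\delta^\lambda/64$. The zero rule loses at least $\beta/16$ in stratum $0$.

A mixture that gives weight $\widehat p_j$ to the optimal rule of law $j$ therefore has regret at least $(1-\widehat p_j)\beta\delta^\lambda/64$ under that law. Since $\widehat p_1+\widehat p_2\le1$ and the total variation distance is at most $1/2$,
$$\mathbb E_1(1-\widehat p_1)+\mathbb E_2(1-\widehat p_2)\ge1/2.$$
One of the expected regrets is thus at least $\beta\delta^\lambda/256$. ∎

*Proof of Proposition 5.2.* Use one stratum, with $m\in\{\Gamma_0/\beta,-1/4\}$. For small $\delta>0$, both laws are complete, have $\Gamma\le\Gamma_0$, and have constant optimal rules.

At $\delta=0$ the observed laws coincide. A learner with expected approval rate $p$ then has expected regrets $\Gamma_0(1-p)$ and $\beta p/4$. The larger is at least
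$$\frac{\Gamma_0}{1+4\Gamma_0/\beta}\ge\frac{\Gamma_0}{1+7\Gamma_0}.$$
The sample space is finite, so the expected regret of a fixed learner is continuous in $\delta$. Let $\delta\downarrow0$. ∎

*Proof of Proposition 5.3.* List outcomes in the order $(-1,0,1)$. Let $64\,\mathbb P(A=1,Y=\cdot,Z=z)$ equal $(7,0,9)$ for $z=1$ and $(4,12,0)$ for $z=0$. Consider the logistic mechanisms
$$\omega_1(y)=2,\qquad \omega_2(y)=1+\tfrac23\,3^{-y}.$$
Under either mechanism, $\mathbb P(A=0,Z=z)=16/64$ for each $z$. They therefore define probability laws with the same observed distribution. The values of $64\,\mathbb E[\tau\,\mathbb I\{Z=z\}]$ are as follows.

| Mechanism | $z=1$ | $z=0$ |
|---|---|---|
| $\omega_1$ | $4-2r$ | $-8+4r$ |
| $\omega_2$ | $-10-2r$ | $-12+4r$ |

Both rows have negative sums, so Assumption 2.2 holds. Suppose a learner approves $Z=1$ with expected probability $p$. Its larger expected regret is at least
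$$\max\{2(1-p),10p\}/64\ge5/192.$$

Now, independently with probability $\varepsilon>0$, replace $Z$ by one of three new symbols that reveals $Y$. This preserves the mechanisms and the sign condition, and makes both laws complete. The expected regret of a fixed learner is continuous in $\varepsilon$. Let $\varepsilon\downarrow0$. ∎
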